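# The Optimal Bit Complexity of Federated LoRA Does Not Depend on the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

LoRA is used in federated fine-tuning to save communication, but the minimum amount it must communicate has not been determined. For losses that are smooth in an $m\times n$ weight matrix, FedStabLoRA reaches $\epsilon$-stationarity in $O(\epsilon^{-4})$ rounds, each carrying $\Theta(r(m+n))$ real numbers per client. We show that the rank $r$ can be removed from this cost, while the dimension and the exponent cannot.

Let $L$ be the smoothness constant and $\Delta$ the initial gap. Our protocol, **FedSliceLoRA**, uses $O((m+n)L\Delta^3\epsilon^{-4})$ bits for any fixed number of clients, at every rank and every level of heterogeneity. Its output either uses all $r$ ranks or has a small weight-space gradient in spectral norm. We prove a matching lower bound for all randomized protocols, with arbitrary messages and unlimited local computation. It holds at every rank, with two nearly identical clients, once the dimension is polylogarithmic in $1/\epsilon$. The bounds agree up to a constant factor for matrices of bounded aspect ratio, and for all shapes when the output factors are balanced.

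## 1 Introduction

LoRA (Hu et al., 2022) trains a weight update of the form $X=BA$ with inner dimension $r$. A federated client then exchanges $r(m+n)$ numbers per round instead of $mn$. The rank therefore sets both the capacity of the adapter and the size of each message.

The number of rounds is harder to control, because the curvature of $F(BA)$ grows with the factors. Anonymous (2027) analyze this effect without assuming bounded factors. They prove that FedAvg(LoRA) needs $\Theta(\epsilon^{-6})$ rounds in the worst case, and that their corrected method, FedStabLoRA, needs $O(\epsilon^{-4})$. The resulting guarantee on total traffic is $O(r(m+n)\epsilon^{-4})$ real numbers per client. Their lower bound concerns one algorithm, so it leaves open whether any factor in this product is necessary. We ask: *how many bits does federated LoRA require when the protocol is unrestricted?*

The answer is governed by

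$$\tau:=L\Delta^3/\epsilon^4 .$$

We first show that $O((m+n)\tau)$ bits suffice at every rank. The $\epsilon^{-4}$ rate arises because singular values of $X$ can grow to order $\Delta^2/\epsilon^2$. A weak penalty keeps their *sum* at this order. A singular component needs updates at a frequency proportional to its singular value, so all components together cost as much as one large component.

We then show that this cost is necessary, which requires overcoming two obstacles. First, a client that knows its whole loss is not limited by an oracle, so the hardness must lie in the relation between the clients' losses. Second, a protocol may return any factorization, and replacing $(B,A)$ by $(BQ,Q^{-1}A)$ can shrink the factor gradient without changing the model. The hard instance must withstand every such choice at every rank.

**Contributions.**

- **Rank-free upper bound.** With $N$ clients, FedSliceLoRA uses $O(\tau)$ rounds and $O((m+n)\tau\log(2N))$ bits per client. It needs no bound on heterogeneity and no bounded-factor assumption.
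- **Weight-space guarantee.** At the same cost, the output satisfies $\|\nabla F(X)\|_2\le\widetilde O(\epsilon^2/\Delta)+O(L\sigma_r(X))$. Thus the protocol does not save bits by leaving useful rank idle.
- **Unconditional lower bound.** Every protocol needs $\Omega(\min\{m,n\}\tau)$ bits, and $\Omega((m+n)\tau)$ bits if its output is balanced. Heterogeneity $\widetilde O(\epsilon^2/\Delta)$ suffices.

## 2 Related Work

**LoRA convergence theory.** Mu & Klabjan (2025) analyze centralized LoRA without bounded factors, and Wang et al. (2026) improve the complexity to $O(\epsilon^{-4})$. The closest work is Anonymous (2027). We use their assumptions and stationarity measure. We also borrow from their lower bound the square-root profile that forces one entry of $X$ to become large. Peng et al. (2026) bound the progress of a single round of rank-limited updates on quadratic losses.

**Low-rank communication.** FSLoRA updates random subsets of adapter components (Fang et al., 2026), and ATOMO samples singular components of the gradient (Wang et al., 2018). Our protocol combines four established tools:

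- sampling blocks according to their smoothness (Nesterov, 2012);
- rank-one replacement steps (Shalev-Shwartz et al., 2011);
- distributed power iteration (Zheng et al., 2018);
- modular encoding (Körner & Marton, 1979; Lu & De Sa, 2020).

What is new is the rank-free total cost and its optimality.

**Communication lower bounds.** Tsitsiklis & Luo (1987) study the bit complexity of convex optimization. The nonconvex bounds of Sun & Hong (2018), He et al. (2023) and Gruntkowska et al. (2024) restrict the updates or the compressors. Babichenko et al. (2019) and Babichenko & Rubinstein (2020) use query-to-communication lifting to prove unrestricted bounds for local search and potential games. We follow that approach, using the theorem of Göös et al. (2017). We know of no earlier unrestricted bound of order $\epsilon^{-4}$ for federated LoRA.

**Query lower bounds.** Finding an $\epsilon$-stationary point of a smooth function takes $\Omega(\epsilon^{-2})$ queries (Carmon et al., 2020), already in dimension seven (Zhou et al., 2026). We build a separate hard function because we need two further properties. It must split between two parties without loss, and its radial derivative must be controlled.

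## 3 Problem Setup

**Federated objective.** Client $i\in[N]$ has a loss $F_i:\mathbb R^{m\times n}\to\mathbb R$ and a weight $p_i>0$, with $\sum_ip_i=1$. Let $F=\sum_ip_iF_i$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_*$ for the nuclear norm. Logarithms have base two.

**LoRA parameterization.** For $B\in\mathbb R^{m\times r}$ and $A\in\mathbb R^{r\times n}$, put $V=[B;A^\top]$, $X=BA$ and $J(V)=F(X)$. With $G=\nabla F(X)$,

$$\nabla_BJ=GA^\top,\qquad \nabla_AJ=B^\top G .$$

The factors are *balanced* if $B^\top B=AA^\top$. If $X=\sum_j\sigma_ju_jv_j^\top$ is a singular value decomposition with decreasing $\sigma_j$, its *SVD factors* have columns $\sqrt{\sigma_j}u_j$ and rows $\sqrt{\sigma_j}v_j^\top$. They are balanced and attain $\min_{BA=X}\|V\|^2=2\|X\|_*$. We set $\sigma_r(X)=0$ when $\operatorname{rank}X<r$.

**Assumption 3.1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz.

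**Assumption 3.2 (Initial gap).** The initialization satisfies $J(V^0)-\inf F\le\Delta$.

**Assumption 3.3 (Heterogeneity).** For all $X$, $\sum_ip_i\|\nabla F_i(X)-\nabla F(X)\|^2\le\zeta^2$.

**Protocols.** Client $i$ knows $F_i$ completely, and the server knows no loss. The parameters, $V^0$ and a random string are public. Clients and server exchange arbitrary messages, and computation is free. The server must return a correct output with probability at least $2/3$ on every instance. Cost is the worst-case number of bits.

**Solution criterion.** An *$\epsilon$-solution* is a point with

$$\|\nabla J(V)\|\le\epsilon,\qquad J(V)\le J(V^0). \tag{1}$$

Without the second condition, a protocol could always return $V=0$. Our lower bound holds even for the weak criterion (1). Our upper bound achieves a stronger one, which is also nontrivial for the standard initialization $B^0=0$.

## 4 FedSliceLoRA

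### 4.1 Method

Set

$$\lambda=\frac{\epsilon^2}{32\Delta},\qquad g=\frac{\epsilon^2}{1000\Delta},\qquad \mathcal L=\log((m+n)\tau),\qquad \gamma=\frac{\epsilon^2\mathcal L}{\Delta}.$$

The method decreases the penalized objective

$$\Psi(V)=J(V)+\tfrac\lambda2\big(\|V\|-\Delta/\epsilon\big)_+^2 .$$

The gradient of the penalty is $\mu V$ for a scalar $\mu=\mu(V)\in[0,\lambda]$. All parties hold the same $X$ and compute the same SVD factors $V$. They communicate only to estimate products $Gv$ or $G^\top u$ with unit vectors, using Lemma A.1.

**Slice step.** If $X=0$, do nothing. Otherwise:

1. Draw $j$ with probability $\sigma_j/\|X\|_*$, and draw one of the two factors uniformly. Stop if $\sigma_j<\lambda/L$.
2. For the factor $B$, estimate $Gv_j$ within error $g$, and add $\mu u_j$ to obtain $\hat e$.
3. If $\|\hat e\|\ge4g$, set $X\leftarrow X-\hat e\,v_j^\top/(2L)$.

The step for the factor $A$ is the transposed operation.

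**Swap step.** Estimate all products within error $g/\sqrt n$.

1. From a uniformly random unit vector in $\mathbb R^n$, run $\lceil\log n\rceil+4$ normalized power iterations, alternating $G$ and $G^\top$. If $\sigma_r>0$, also estimate $Gv_r$.
2. Let $\theta$ be the largest norm of an estimated product. Let $u\in\mathbb R^m$ and $v\in\mathbb R^n$ be that product's input and normalized output, in the appropriate order.
3. If $\theta\ge\gamma+32L\sigma_r$, set $X\leftarrow X-\sigma_ru_rv_r^\top-\theta\,uv^\top/(2L)$.

**Algorithm 1 (FedSliceLoRA).** Start from $X=B^0A^0$ and run $T=\lceil10^7\tau\rceil$ iterations. Each is a swap step with probability $1/(2\mathcal L^2)$, and a slice step otherwise. Return the SVD factors at the start of a uniformly random iteration.

Both steps preserve $\operatorname{rank}X\le r$. We have not optimized the constants.

### 4.2 Upper Bound

**Theorem 4.1 (Rank-free upper bound).** *Let Assumptions 3.1 and 3.2 hold, with $1\le\tau\le2^{m+n}$ and $\|V^0\|\le\Delta/\epsilon$. For every $r\ge1$, with probability at least $2/3$, FedSliceLoRA returns a balanced $\epsilon$-solution that also satisfies*

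$$\|\nabla F(X)\|_2\le2\gamma+64L\,\sigma_r(X). \tag{2}$$

*It uses $O(\tau)$ rounds, and each client sends and receives*

$$O\big((m+n)\,\tau\log(2N)\big)$$

*bits. The implied constants are absolute.*

The bit count includes quantization and has no additive term depending on $r$. When $r\gg\tau\log(2N)$, the entire run costs less than transmitting one adapter.

**Proof idea.** The curvature in a column of the $j$th component is $O(L\sigma_j)$, and the penalty keeps $\sum_j\sigma_j=O(\Delta^2/\epsilon^2)$. If (1) fails, a slice step therefore decreases $\Psi$ by $\Omega(\Delta/\tau)$ in expectation. If (2) fails, the occasional swap steps give the same expected decrease. A large gradient takes more bits to encode, but it also yields more descent, so these extra bits can be summed. Appendix B contains the proof.

## 5 Lower Bound

**Theorem 5.1 (Matching lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $r\ge1$, $\tau\ge C$ and $\zeta\ge C(\epsilon^2/\Delta)\log^6\tau$. There is an initialization with $\|V^0\|^2\le\min\{C\sqrt{\Delta/L},\Delta^2/\epsilon^2\}$ such that, for two equally weighted clients under Assumptions 3.1–3.3:*

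1. *If $\min\{m,n\}\ge C\log^4\tau$, every protocol that returns an $\epsilon$-solution uses at least $c\min\{m,n\}\,\tau$ bits.*
2. *If $\max\{m,n\}\ge C\log^4\tau$, every protocol that returns a balanced $\epsilon$-solution uses at least $c(m+n)\,\tau$ bits.*

*Both bounds count only bits sent by clients. They remain valid if the second condition in (1) is relaxed to $J(V)\le J(V^0)+c\Delta$.*

Together, the theorems give the two-client bit complexity

$$\boxed{\ \Theta\!\left(\frac{(m+n)\,L\Delta^3}{\epsilon^4}\right)\quad\text{at every rank,}\ }$$

for bounded aspect ratio, and for every aspect ratio with balanced outputs. Local solvers, client states and compression schemes cannot improve this order.

The heterogeneity requirement is close to the level at which interaction becomes unnecessary. If $\zeta\le g/\sqrt2$, either client's own gradient is accurate enough for every slice step, so that client can find an $\epsilon$-solution alone.

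**Proof idea.** We construct a smooth function that acts as a binary counter with $\Theta(\log\tau)$ digits. Advancing a digit requires a hidden key, and only the final state is approximately stationary. We split the table of keys so that one client holds pointers and the other holds the entries they point to. Each of $\Omega(\tau)$ necessary lookups then costs a number of bits linear in the dimension.

We place this function in the first row and first column of $X$. To handle arbitrary factorizations, we use the invariant

$$\nabla_BJ\,\nabla_AJ=GX^\top G,\qquad\text{which gives}\qquad \|GX^\top G\|_2\le\tfrac12\|\nabla J(V)\|^2. \tag{3}$$

A trace inequality shows that every solution has $X_{11}=\Omega(\Delta^2/\epsilon^2)$. At that scale, (3) forces the row or the column to solve the counter. Appendix C contains the proof.

## 6 Conclusion

In the worst case, the communication needed for factor stationarity depends on the side lengths of the weight matrix and on $L\Delta^3/\epsilon^4$, but not on the adapter rank. The result concerns the criteria (1) and (2), and makes no claim about the Frobenius norm of $\nabla F$. We have not determined the optimal dependence on a growing number of clients. For very rectangular matrices with unbalanced outputs, a gap between $\min\{m,n\}$ and $m+n$ also remains.

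## A Technical Preliminaries

All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### A.1 Communicating an Average

**Lemma A.1 (Cost of an average).** *Client $i$ holds $y_i\in\mathbb R^d$. Let $y=\sum_ip_iy_i$, and fix $\delta>0$ and an integer $b\ge1$. With probability at least $1-2^{-b}$, all parties can learn a vector $\hat y$, determined by the inputs, with $\|\hat y-y\|\le\delta$. On this event the protocol uses $O(k)$ rounds and $O(d(k+\log(2N))+b)$ bits per client, where $k=\log(2+\|y\|/\delta)$.*

*Proof.* Round $N\sqrt d\,p_iy_i/\delta$ to the nearest $z_i\in\mathbb Z^d$, and let $z=\sum_iz_i$. Then $\hat y=\delta z/(N\sqrt d)$ has error at most $\delta/2$.

Let $\mathcal Z_l$ be the set of integer vectors of norm at most $2^lN\sqrt d$. A volume bound gives $\log|\mathcal Z_l|=O(d(l+\log(2N)))$. Moreover, $z\in\mathcal Z_{\lceil k\rceil}$.

Draw a public $\xi$ uniformly from $[0,1]^d$. By the end of stage $l=0,1,\dots$, each client has sent the first $b_l=\lceil\log(N|\mathcal Z_l|)\rceil+l+b+2$ binary digits of $\langle\xi,z_i\rangle\bmod1$. Their sum determines $\langle\xi,z\rangle\bmod1$ within $N2^{-b_l}$. The server stops when it finds a consistent element of $\mathcal Z_l$, and broadcasts its index.

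For $z'\ne z$, the value $\langle\xi,z'-z\rangle\bmod1$ is uniform. The probability of any false match is therefore at most $\sum_l2N2^{-b_l}|\mathcal Z_l|\le2^{-b}$. ∎

This decoder uses exhaustive search. Under Assumption 3.3, clients can instead send the $z_i$ directly. That avoids the search and multiplies the bit count in Theorem 4.1 by $O(\log(2+\zeta\Delta/\epsilon^2))$.

### A.2 A Dimension-Free Trace Inequality

**Lemma A.2.** *If $Y=P+R$, where $P$ is symmetric positive semidefinite and $\operatorname{rank}R\le2$, then $\operatorname{tr}Y\ge-14\|Y^2\|_2^{1/2}$.*

*Proof.* Let $s=\|Y^2\|_2^{1/2}$. Since $Y^2-P^2=PR+RY$ has rank at most four, at most four eigenvalues of $P$ exceed $s$. Hence at most six singular values of $Y$ exceed $s$. Write $Y=Y_1+Y_2$, where $Y_1$ consists of the terms $\sigma uv^\top$ with $\sigma>s$ in a singular value decomposition.

For each such term, $u^\top Y^2v=\sigma^2\langle u,v\rangle$. Thus $(\sigma\langle u,v\rangle)^2\le s^2$, which gives $|\operatorname{tr}Y_1|\le6s$.

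The matrix $Y_2$ has spectral norm at most $s$. Its quadratic form agrees with that of $P$ on $\ker(R-Y_1)$, which has codimension at most eight. Its symmetric part therefore has at most eight negative eigenvalues, so $\operatorname{tr}Y_2\ge-8s$. ∎

## B Proof of the Upper Bound

We first analyze the run in which every call to Lemma A.1 succeeds. Passing to SVD factors never increases $\Psi$.

**Step 1: slice steps decrease $\Psi$.** Call a column of $B$ or a row of $A$ *active* if its singular value is at least $\lambda/L$. Consider an active column of $B$; rows of $A$ are symmetric. The gradient of $\Psi$ in this column is $\sqrt{\sigma_j}\,e$, where $e=Gv_j+\mu u_j$.

The penalty is $\lambda/2$ times the squared distance to a ball, so it is $\lambda$-smooth. Thus $\Psi$ is $2L\sigma_j$-smooth in this column. An accepted step moves the column by $-\hat e/(2L\sqrt{\sigma_j})$. Since $\|\hat e-e\|\le g\le\|\hat e\|/4$, it decreases $\Psi$ by at least

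$$\frac{\langle e,\hat e\rangle}{2L}-\frac{\|\hat e\|^2}{4L}\ge\frac{\|\hat e\|^2}{8L}.$$

Whether or not the step is accepted, its decrease $\delta_\Psi\ge0$ therefore satisfies

$$\|e\|^2\le16L\,\delta_\Psi+34g^2. \tag{4}$$

**Step 2: swap steps decrease $\Psi$.** In an accepted swap, put $\alpha=\theta/(2L)$. Then $\sigma_r\le\alpha/16$, $g\le\theta/1000$ and $\lambda\le\theta/32$. The choice of $\theta$ gives $u^\top Gv\ge\theta-g$, and also $\|Gv_r\|\le2\theta$ if $\sigma_r>0$.

On SVD factors, the penalty is a nondecreasing $\lambda$-Lipschitz function of $\|X\|_*$. This norm increases by at most $\alpha$. The change in $\Psi$ is consequently at most

$$2\theta\sigma_r-\alpha(\theta-g)+\tfrac L2(\alpha+\sigma_r)^2+\lambda\alpha\le-\frac{\alpha\theta}2\le-\frac{\gamma^2}{4L}. \tag{5}$$

The initial penalty is zero. Steps 1 and 2 show that the penalty never exceeds $\Delta$ and that, at every iteration,

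$$J(V)\le J(V^0),\qquad \|V\|\le9\Delta/\epsilon,\qquad \|\mu V\|^2\le2\lambda\Delta,\qquad \|G\|^2\le2L\Delta. \tag{6}$$

The last bound uses $\|\nabla F\|^2\le2L(F-\inf F)$.

**Step 3: progress when (1) fails.** The singular vectors are orthonormal, so the inactive columns and rows contribute at most $2(\lambda/L)\|G\|^2\le4\lambda\Delta$ to $\|\nabla J\|^2$. By (6),

$$\|\nabla J(V)\|^2\le2\sum_{\rm active}\sigma_j\|e\|^2+8\lambda\Delta=2\sum_{\rm active}\sigma_j\|e\|^2+\frac{\epsilon^2}4 .$$

Suppose $\|\nabla J(V)\|>\epsilon$. Then the sum exceeds $3\epsilon^2/8$. A slice step selects each column or row with probability $\sigma_j/\|V\|^2$. Hence

$$\mathbb E\big[\|e\|^2\mathbf 1_{\rm active}\big]\ge\frac{\epsilon^4}{216\Delta^2}\ge4000g^2 .$$

Slice steps have probability at least $1/2$. By (4), the iteration decreases $\Psi$ by at least $g^2/L$ in expectation.

**Step 4: progress when (2) fails.** Let $\sigma=\|G\|_2>2\gamma+64L\sigma_r$. With probability at least $1/2$, the random start has absolute inner product at least $1/(2\sqrt n)$ with a fixed top right singular vector.

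Let $a\ge1/(2\sqrt n)$ be the absolute inner product of the current power iterate with the corresponding top singular vector. The estimation error is at most $g/\sqrt n\le\sigma a/4$. If the next estimated product has norm at most $\sigma/2$, the next inner product is at least $3a/2$. This cannot happen in all $\lceil\log n\rceil+4$ iterations, since the inner product would exceed one.

Therefore $\theta>\sigma/2$, and the swap is accepted. By (5), the expected decrease in the iteration is at least $\gamma^2/(16L\mathcal L^2)\ge g^2/L$.

The total decrease is at most $\Delta$. The expected number of iterations starting at a point that violates (1) or (2) is thus at most $L\Delta/g^2=10^6\tau$. The output is incorrect with probability at most $0.1$.

**Step 5: count bits and rounds.** Apply Lemma A.1 with $b=m+n+C'$, for an absolute constant $C'$.

A product $y$ estimated in a slice step has $\|y\|\le\|e\|+32g$. Summing (4) gives $\sum\|e\|^2=O(g^2\tau)$ on every run. Hence $\sum\log(2+\|y\|/g)=O(\tau)$, and the slice steps meet both budgets.

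A swap step makes $O(\mathcal L)$ calls. By (6), each has $\|y\|/\delta=O(\sqrt{n\tau})$. The step thus costs $O(\mathcal L^2)$ rounds and $O((m+n)\mathcal L^2\log(2N))$ bits. By Markov's inequality, with probability at least $0.9$ there are at most $5T/\mathcal L^2$ swap steps, and these also meet both budgets.

Abort if a budget is exceeded. There are then $O(\tau)$ calls. Since $\tau\le2^{m+n}$, a suitable $C'$ makes the probability of any decoding error at most $0.1$. The total failure probability is at most $0.3$. This proves Theorem 4.1. ∎

## C Proof of the Matching Lower Bound

Sections C.1–C.3 prove the following proposition, and Section C.4 transfers it to LoRA.

**Proposition C.1 (A hard pair of functions).** *There are absolute constants $c_0,C_0>0$ such that, for integers $D\ge C_0$ and $d\ge C_0D^4$, there is a family of pairs $H_1,H_2:\mathbb R^d\to\mathbb R$ with the following properties. Here $H=H_1+H_2$ and $S=2^D$.*

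- *(a) Each $\nabla H_i$ is $C_0$-Lipschitz and has norm at most $C_0D^6$.*
- *(b) $H\ge-C_0S$ and $H(0)\le C_0S$.*
- *(c) $\langle y,\nabla H(y)\rangle\le C_0\big(\|y\|+\sqrt{S\|y\|}\big)$ for all $y$.*
- *(d) Let party $i$ know $H_i$. Suppose the transcript and public coins of a protocol determine a point with $\|\nabla H\|\le c_0$, with probability at least $1/3$ on every pair. Then the protocol uses at least $c_0dS$ bits.*

For $1\le j\le D$, define

$$\nu_j=1+\min\{j,D+1-j\},\qquad \ell_j=2^j/\nu_j^2,\qquad \beta_j=\min\{j-1,\lceil2\log\nu_j\rceil\}.$$

Note that $\sum_j\nu_j^{-2}<1.3$. A *packing* is a set of unit vectors at pairwise distance at least one. Packings of size $M$ exist in dimension $O(\log M)$. We write $\chi_{a,b}$ for a fixed smooth nonincreasing function that equals $1$ on $(-\infty,a]$ and $0$ on $[b,\infty)$.

### C.1 A Table of Hidden Keys

Fix a packing $\mathcal K$ of size $2^{4D}-1$ in dimension $O(D)$. A *node* of level $j\in[D]$ is a binary string of length $D-j$. Digits are indexed from left to right by $D,D-1,\dots$. Give each node $v$ an independent uniform key $k_v\in\mathcal K$.

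The *address* $a(w)$ of a binary string $w$ keeps each zero and replaces each one by the key of the prefix preceding it. The table has two *families* of cells at each level $j$:

- *Lock cells* are named by sequences $(a_D,\dots,a_j)$ over $\mathcal K\cup\{0\}$ with $a_j\ne0$.
- *Hint cells* are named by sequences $(a_D,\dots,a_{j-\beta_j})$ over $\mathcal K\cup\{0\}$.

For each node $v$ of level $j$, the lock cell $a(v1)$ and the hint cell $a(v01^{\beta_j})$ store $k_v$. These cells are *live*. All other cells store $0$. The *target* is $a(1^D)$, the name of a live lock cell.

We encode the table as a bit string. Each symbol is written in $4D$ bits, except in hint cells of level one. For those we use coset coding (Ozarow & Wyner, 1984). Take a generator matrix $\mathsf G$ of a binary linear code of dimension $4D$, length $O(D^2)$ and distance greater than $D^2$. Such a code exists by the Gilbert–Varshamov bound. Independently in each cell, encode the symbol $\sigma$ by a uniform solution $z$ of $\mathsf Gz=\sigma$. Any $D^2$ bits of $z$ are uniform and independent of $\sigma$, because no nonzero codeword is supported on them.

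**Lemma C.2 (Query bound).** *An algorithm reading at most $D^2S/6$ bits finds the target with probability $o(1)$ as $D\to\infty$.*

*Proof.* **Step 1: pass to cell queries.** Answer the first $D^2$ distinct queries to a level-one hint with fresh random bits. At the next query, read its symbol and sample the remaining bits conditionally. This simulates the algorithm with at most $D^2S$ cell queries, fewer than $S/6$ of which are to level-one hints. Treat the output as one more query, to a lock cell.

**Step 2: rule out guessing.** Consider a modified oracle that initially regards all keys as unrevealed. It answers $0$ unless the queried cell is live and all the node keys used in its name are revealed. When it answers the hint of $v$, the key of $v$ becomes revealed.

Given this oracle's transcript, the unrevealed keys remain independent and uniform. There are fewer than $2S$ live cells. Each query therefore makes the two oracles disagree with probability at most $2S/|\mathcal K|$, and they agree throughout with probability $1-o(1)$.

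**Step 3: count the required keys.** On that event, finding the target requires revealing the keys of all nodes $1^i$. Revealing the key of a level-$j$ node $v$ requires those of $v01^i$ for all $i<\beta_j$. A level-one node is therefore required unless, for some $j$, it has a zero in position $j$ followed by $\beta_j$ ones.

This pattern does not fit in a level-one node when $\beta_j=j-1$. Otherwise it occurs in a fraction at most $\nu_j^{-2}/2$ of these nodes. At least $0.35\cdot S/2>S/6$ level-one hints must therefore be read, which contradicts Step 1. ∎

### C.2 A Smooth Counter

Level $j$ has two blocks of coordinates: a vector $\ell_j\xi_j$ in the space containing $\mathcal K$, and a scalar $\ell_jt_j$. We call $\xi_j,t_j$ the *normalized* blocks. Gradients are always taken in the unnormalized coordinates, which together form a vector $u$.

Let $\chi=\chi_{0.1,0.2}$. Fix the following smooth, bounded, nondecreasing functions:

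- $Q$ is zero near $0$ and constant on $[7,\infty)$. It has $Q'\le1$ everywhere and $Q'=1$ on $[0.1,6]$.
- $\psi_0\le0$ is constant near $0$ and zero on $[0.3,\infty)$. It has $\psi_0'\ge2$ on $[0.1,0.2]$.
- $\psi_1\le0$ is constant near $0$ and zero on $[3,\infty)$. It has $\psi_1'\ge2$ on $[0.1,2]$.
- $\psi_2\ge0$ has derivative supported in $[-1,2]$. It has $\psi_2'\ge2$ on $[-0.1,0.9]$.

Let $C_\psi$ bound all $|\psi_i|$. Define $E_0=0$ and

$$E_j=2E_{j-1}+3C_\psi\ell_j,\qquad E_j'=E_{j-1}+C_\psi\ell_j .$$

Summability of $\nu_j^{-2}$ gives $E_j,E'_j=O(2^j)$. The smooth indicators of address digits are

$$I_j(0)=\chi(t_j),\qquad I_j(k)=\chi(1-t_j)\,\chi(\|\xi_j-k\|)\quad(k\in\mathcal K).$$

Set $P_w=0$ for strings of length $D$. For a node $v$ of level $j$, put $\varrho=\|\xi_j-k_v\|$ and $\Gamma_v=\prod_{l=1}^{\beta_j}I_{j-l}(k_{v01^{l-1}})$. Define

$$\begin{aligned}P_v={}&\ell_j\psi_0(\varrho)+\chi(t_j)\big[P_{v0}+\Gamma_v\ell_j\psi_1(\varrho)\big]\\&+\chi(\varrho)\big[\chi(1-t_j)P_{v1}-E_j'(1-\chi(t_j))-\ell_j\psi_2(t_j)\big].\end{aligned} \tag{7}$$

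By induction, the first bracket lies in $[-E_j',0]$ and $-E_j\le P_v\le0$. The counter is

$$h(u)=P_\varnothing+\sum_j\ell_j\big[Q(\|\xi_j\|)+Q(|t_j|)\big].$$

**Lemma C.3 (Stationary points reveal the target).** *If every normalized block has norm at most $4$ and $\|\nabla h(u)\|<1$, then $\|\xi_j-k_{1^{D-j}}\|<0.1$ for every $j$.*

*Proof.* **Step 1: classify the levels from the top.** At the current node $v$, call level $j$ *closed* if $\varrho>0.2$ and $t_j<0.1$. Call it *open* if $\varrho<0.1$ and $t_j>0.9$. We pass to $v0$ in the first case and to $v1$ in the second. Suppose all higher levels have been classified, and freeze every block outside level $j$.

Apart from $P_v$, the only terms of $P_\varnothing$ that can depend on level $j$ contain $\Gamma_w$ for a closed ancestor $w$. Such a term vanishes unless all intervening levels are open. In that case it is a nonpositive multiple of $I_j(k_v)$. Thus, up to a constant, $P_\varnothing$ has the form (7) with $P_{v1}$ replaced by some nonpositive number.

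This expression is nondecreasing in $\varrho$. For $\varrho\in[0.1,0.2]$, its gradient in the vector block has norm at least $2$, while the $Q$ term contributes at most $1$. This range is excluded. Two cases remain.

- If $\varrho>0.2$, the expression is nondecreasing in $t_j$. For $t_j\ge0.1$, the derivative of $h$ in the scalar block is then at least $1$. Hence the level is closed.
- If $\varrho<0.1$, the coefficient of $\chi(t_j)$ is the first bracket plus $E_j'$, which is nonnegative. All terms other than $Q$ are thus nonincreasing in $t_j$. The derivative of $h$ is at most $-1$ for $t_j\le-0.1$ because of $Q$, and on $[-0.1,0.9]$ because of $\psi_2$. Hence the level is open.

**Step 2: exclude closed levels.** Suppose $j$ is the lowest closed level, with node $v$. All lower levels are open, so $\Gamma_v=\chi(t_j)=1$. If $\varrho\le2$, the term $\psi_1$ gives a gradient of norm at least $2-1$. If $\varrho>2$, then $\|\xi_j\|>1$ and $\langle\xi_j,\xi_j-k_v\rangle>0$, so the derivative in direction $\xi_j/\|\xi_j\|$ is at least $1$. Both cases contradict the hypothesis. Hence every level is open. ∎

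Unrolling (7) writes $P_\varnothing$ as a sum over cells. Let $I_a=\prod_iI_i(a_i)$. A cell $\mathsf c$ of level $j$ storing the symbol $\sigma$ contributes a public function $f_{\mathsf c,\sigma}$. This function is zero for $\sigma=0$. For $\sigma\ne0$ it is

$$I_a\Big\{\ell_j\psi_0(\|\xi_j-k\|)-\chi(\|\xi_j-k\|)\big[E_j'(1-\chi(t_j))+\ell_j\psi_2(t_j)\big]\Big\}$$

for a lock cell $(a,k)$, and

$$I_a\,\ell_j\psi_1(\|\xi_j-\sigma\|)$$

for a hint cell $a$.

Define $\widetilde I_a$ in the same way as $I_a$, with $\widetilde\chi=\chi_{0.3,0.4}$ in place of $\chi$. Set $\pi_{\mathsf c}=\widetilde I_a\,\widetilde\chi(\|\xi_j-k\|)$ for a lock cell and $\pi_{\mathsf c}=\widetilde I_a$ for a hint cell. Then $\pi_{\mathsf c}=1$ on the support of every $f_{\mathsf c,\sigma}$. Within a family, the $\pi_{\mathsf c}$ have disjoint supports.

These functions involve only levels $i\ge j-\beta_j$. Since $2^{\beta_j}\le2\nu_j^2$ and $\nu_i\le\nu_j+|i-j|$, we have $\sum_{i\ge j-\beta_j}\ell_i^{-1}=O(\nu_j^42^{-j})$. The indicator factors lie in $[0,1]$, so the product rule gives, in operator norm and for $l=0,1,2$,

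$$\|\nabla^l\pi_{\mathsf c}\|=O\big((\nu_j^42^{-j})^l\big),\qquad \|\nabla^lf_{\mathsf c,\sigma}\|=O\big(2^j(\nu_j^42^{-j})^l\big). \tag{8}$$

### C.3 Splitting the Counter between Two Parties

We use the following published result.

**Simulation theorem (Göös et al., 2017).** *Let $M=n_0^{256}$. Party 1 holds $x\in[M]^{n_0}$, party 2 holds $\mathsf y\in(\{0,1\}^M)^{n_0}$, and these inputs encode the string $z$ with $z_i=\mathsf y_i(x_i)$. For every deterministic protocol using $b$ bits, there is a randomized decision tree making $O(b/\log n_0)$ queries with the following property. On each $z$, its output distribution is within $o(1)$ in total variation of the protocol's transcript on a uniform encoding of $z$.*

**Construction.** Take $n_0=2^{\lfloor c'd/D^2\rfloor}$ for a small absolute $c'>0$. The table has $2^{O(D^2)}$ bits, so for large $C_0$ it can be padded to length $n_0$.

For a cell $\mathsf c$, let $x_{\mathsf c}$ be party 1's tuple of pointers for the bits of that cell. Given any candidate tuple $x'$, party 2 can compute the symbol $\sigma_{\mathsf c}(x')$ it would encode. The true symbol is $\sigma_{\mathsf c}(x_{\mathsf c})$.

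For each family, assign to its possible tuples distinct vectors $\mathrm{code}(x')$ of a packing. Add one block $s_j\omega$ in the space of that packing, where $j$ is the family's level and $s_j=2^j/\nu_j^5$. We call this block the family's *register*, and $\omega$ its normalized form.

One family has $O(D^2)$ bits per cell, and the other $2D-1$ families have $4D$. The total dimension, including $u$, is therefore $O(D^2\log M)\le d$ for small $c'$. Any remaining coordinates are unused.

For each family put $\alpha(u)=\sum_{\mathsf c}\pi_{\mathsf c}(u)\,\mathrm{code}(x_{\mathsf c})$, so that $\|\alpha\|\le1$. The family contributes

$$C_12^jQ(\|\omega-\alpha(u)\|) \tag{9}$$

to $H_1$, and

$$\sum_{\mathsf c}\sum_{x'}\chi(\|\omega-\mathrm{code}(x')\|)\,f_{\mathsf c,\sigma_{\mathsf c}(x')}(u) \tag{10}$$

to $H_2$. The summands in (10) have disjoint supports. By (8), we can choose an absolute $C_1$ such that the gradient of (10) in the register has norm at most $(C_1-1)2^j/s_j$.

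We also add two public terms to $H_2$. The first is the sum of the $Q$ terms of $h$. The second is $\phi(\operatorname{dist}(y,\mathcal B))$. Here $y$ is the full coordinate vector, $\mathcal B$ is the convex set on which every normalized block has norm at most $4$, and $\phi(s)=\int_0^s\min\{t,1\}\,dt$. This last term is $1$-Lipschitz and $1$-smooth. Each party can form its function from its own input.

**Proof of Proposition C.1.**

**Step 1: verify (a) and (b).** By (8), each term of level $j$ has size $O(2^j)$, gradient $O(\nu_j^5)$ and Hessian $O(\nu_j^{10}2^{-j})$. Since $\nu_j\le j+1$, summing over levels proves (a). The distance term is nonnegative and vanishes at zero, so (b) follows as well.

**Step 2: verify (c).** Put $e_j=D+2-j\ge\nu_j$. Each product in a level-$j$ term has $O(e_j)$ factors. Each factor is a function of one normalized block, with bounded derivative supported in a ball of bounded radius. Applying $\langle y,\nabla\,\cdot\,\rangle$ to one factor therefore gives $O(1)$.

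Applying it to a whole term gives $O(e_j2^j)$. For (9), this uses the fact that $Q'\ne0$ implies $\|\omega\|\le8$. Together with the gradient bound from Step 1, the contribution of level $j$ is

$$O\big(e_j^5\min\{\|y\|,2^j\}\big)=O\big(e_j^52^{-e_j/2}\sqrt{S\|y\|}\big).$$

These bounds sum to $O(\sqrt{S\|y\|})$. The distance term adds at most $\|y\|$.

**Step 3: stationary points lie inside $\mathcal B$.** The scales $\ell_j,s_j$ are bounded below by an absolute constant. Take $c_0<1/2$ below that constant, and suppose $\|\nabla H(y)\|\le c_0$.

If a normalized block has norm at least $4$, every term has nonnegative derivative in that block's outward radial direction. The direction from the projection onto $\mathcal B$ to $y$ is a nonnegative combination of such directions. Hence $\operatorname{dist}(y,\mathcal B)\le c_0$, and all normalized blocks have norm at most $5$.

A block with normalized norm in $[4,5]$ would have radial derivative at least $1/2$, from its $Q$ term. Thus $y$ lies in the interior of $\mathcal B$.

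**Step 4: stationary points reveal the target.** If $\|\omega-\alpha(u)\|\ge0.1$ for some register, then (9) dominates (10), and the gradient in that register has norm at least $2^j/s_j\ge1$. Hence $\|\omega-\alpha(u)\|<0.1$ for every register.

Wherever some $f_{\mathsf c,\sigma}$ is nonzero, $\alpha(u)=\mathrm{code}(x_{\mathsf c})$. Near $y$, the sum (10) therefore selects the true symbols, each with coefficient one. Thus $H$ is locally $h(u)$ plus the terms (9). By the chain rule,

$$\nabla h(u)=\nabla_uH+\sum_{\rm families}s_j\,(\partial_u\alpha)^\top\,\nabla_{\rm register}H .$$

By (8), $s_j\|\partial_u\alpha\|_2=O(1/\nu_j)$. Cauchy–Schwarz gives $\|\nabla h(u)\|=O(c_0)$, which is less than $1$ for small $c_0$. By Lemma C.3, rounding each $\xi_j$ to its nearest key yields the target.

**Step 5: verify (d).** Draw the table as in Section C.1, and give the parties a uniform encoding of it. Fix the public coins so that a $b$-bit protocol succeeds with probability at least $1/3$ under this distribution.

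By Step 4 and the simulation theorem, $O(b/\log n_0)$ bit queries find the target with probability at least $1/3-o(1)$. Lemma C.2 then gives

$$b=\Omega(D^2S\log n_0)=\Omega(dS).\qquad∎$$

### C.4 The Hard LoRA Instance

We work at a fixed scale and rescale at the end. Let $x=X_{11}$. Let $y$ and $z$ consist of the next $d=\min\{m,n\}-1$ entries of the first column and first row, respectively.

Fix a smooth nondecreasing function $\varphi\le2$ on $(0,\infty)$ that equals $\sqrt s$ on $(0,2]$ and is constant on $[3,\infty)$. With $\Lambda=100C_0+10$, define for $x>0$

$$\begin{aligned}f(x)&=S\big[1-\chi_{1/2,1}(x/\sqrt S)\big]\big[1+\varphi(x/S)\big],\\ W(X)&=1-\chi_{1,2}(x/S)\big[1-\chi_{2,4}(\|X\|^2/x^2)\big],\\ \Phi(X)&=-\Lambda f(x)W(X).\end{aligned}$$

Set $\Phi=0$ for $x\le0$. The factor $W$ confines the region of low loss to a cone while $x\le S$, and has no effect once $x\ge2S$. The client losses are

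$$F_i(X)=\Phi(X)+2H_i(y)+2H_i(z),\qquad i=1,2,$$

so $F=\Phi+H(y)+H(z)$. Initialize at the SVD factors of $X^0=\sqrt S\,e_1e_1^\top$.

**Step 1: verify the assumptions.** On the support of $f$ we have $x\ge\sqrt S/2$. There, the $l$th derivatives of $f$ and $W$ are $O(S^{1-l/2})$ and $O(S^{-l/2})$, respectively, for $l=0,1,2$. Thus $\Phi$ is $O(1)$-smooth, and $-3\Lambda S\le\Phi\le0$.

By Proposition C.1, the losses are $O(1)$-smooth, the initial gap is $O(S)$, and the heterogeneity is $O(D^6)$.

Now let $V$, of any rank, satisfy

$$\|\nabla J(V)\|\le c_1\sqrt S,\qquad J(V)\le J(V^0)+S, \tag{11}$$

where $c_1<\min\{1/14,c_0\}$ is a small absolute constant. Since $\Phi(X^0)\le-\Lambda S$, property (b) gives $\Phi(X)\le-\Lambda S/2$. In particular, $x>0$ and $W(X)>0$.

**Step 2: exclude the region $x\le2S$, $\|X\|\le2x$.** In this region, $xf'(x)\ge\frac15\sqrt{x/S}\,f(x)$. Also, $W$ is nondecreasing along rays from the origin. Hence

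$$\langle X,\nabla\Phi\rangle\le\tfrac15\sqrt{x/S}\,\Phi(X)\le-\tfrac\Lambda{10}\sqrt{Sx}.$$

By property (c), the two copies of $H$ add at most $10C_0\sqrt{Sx}$. Therefore $\langle G,X\rangle\le-\sqrt{Sx}$.

Differentiating $\Phi$ shows that $G=\kappa X+R$, where $\kappa\ge0$ and $R$ is supported on the first row and column. Thus $GX^\top=\kappa XX^\top+RX^\top$ satisfies the hypotheses of Lemma A.2. By (3),

$$\|(GX^\top)^2\|_2\le\|GX^\top G\|_2\,\|X\|_2\le x\|\nabla J(V)\|^2 .$$

The lemma gives $\sqrt{Sx}\le14\sqrt x\,\|\nabla J(V)\|$, which contradicts (11).

**Step 3: recover a stationary point of $H$.** We now know that $x>2S$ or $\|X\|>2x$. In the second case, $W(X)>0$ forces $x>S$. In both cases, $\Phi$ depends only on $x$ in a neighborhood of $X$.

Thus $G$ is supported on the first row and column. Deleting the first row and column of $GX^\top G$ leaves exactly $x\,\nabla H(y)\nabla H(z)^\top$, padded with zeros. By (3) and (11),

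$$\|\nabla H(y)\|\,\|\nabla H(z)\|\le c_1^2/2 .$$

One of $y,z$ is therefore $c_0$-stationary for $H$.

Two parties can simulate a federated protocol by sending their client messages to each other. Each simulates the server, which has no private input. Choosing between $y$ and $z$ with a public coin succeeds with probability at least $1/3$. Property (d) shows that the clients must send $\Omega(\min\{m,n\}S)$ bits.

**Step 4: balanced outputs.** By transposition, assume $m\ge n$. Take $d=m-1$, let $z$ be the remaining $n-1$ entries of the first row, and replace $2H_i(z)$ in each client loss by $\phi(\|z\|)$. This function satisfies the bounds in (a)–(c). Steps 1 and 2 still apply, as does the first paragraph of Step 3. The bound on $J(V)$ also gives $\|z\|=O(S)=O(x)$.

Let $b$ be the first row of $B$ and $a$ the first column of $A$. Balance implies $(BB^\top)^2=XX^\top$, so

$$\|b\|^2\le\sqrt{x^2+\|z\|^2}=O(x).$$

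Since $x=\langle b,a\rangle$, it follows that $\|a\|^2=\Omega(x)=\Omega(S)$.

The rows of $\nabla_BJ$ below the first form the matrix $\nabla H(y)a^\top$. For small $c_1$, (11) therefore gives $\|\nabla H(y)\|\le c_0$. Property (d) yields $\Omega(mS)=\Omega((m+n)S)$ bits.

**Step 5: restore the parameters.** Replace $F_i(X)$ by $\mathsf aF_i(X/\mathsf b)$ and $V$ by $\sqrt{\mathsf b}\,V$. This multiplies smoothness, gap, factor-gradient accuracy and heterogeneity by

$$\mathsf a/\mathsf b^2,\qquad \mathsf a,\qquad \mathsf a/\sqrt{\mathsf b},\qquad \mathsf a/\mathsf b,$$

respectively. It preserves balance and the quantities $L\Delta^3/\epsilon^4$, $\zeta\Delta/\epsilon^2$ and $\|V^0\|^2\sqrt{L/\Delta}$.

Our instance has smoothness bound $C_2$, gap bound $C_2S$ and accuracy $c_1\sqrt S$, for an absolute $C_2$. Choose the largest $D$ with $(C_2/c_1)^42^D\le\tau$, and choose $\mathsf a,\mathsf b$ to match the prescribed $L$ and $\Delta$. Then $S=\Theta(\tau)$, and the rescaled accuracy lies in $[\epsilon,2^{1/4}\epsilon]$.

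The heterogeneity becomes $O((\epsilon^2/\Delta)\log^6\tau)$, and the slack in (11) becomes $\Delta/C_2$. The initialization satisfies $\|V^0\|^2=2\sqrt{\Delta/L}$, which is at most $\Delta^2/\epsilon^2$ for $\tau\ge4$. The dimension hypotheses give $d\ge C_0D^4$. Steps 3 and 4 now prove the two parts of Theorem 5.1. ∎
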